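\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vf}{\varphi}
\newcommand{\ve}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the limit laws for the eigenvalues of\\
Gaussian monic complex matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n\times n$ monic matrix polynomials of degree $k$ whose non-leading
coefficients have i.i.d.\ standard complex Gaussian entries. Barbarino and Noferini
found the almost sure limit of their empirical spectral distribution in two regimes:
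(1) $n\to\infty$ with $k$ fixed, after dividing the eigenvalues by $\sqrt n$, and
(2) $k\to\infty$ with $n$ fixed. We give one short, self-contained argument for both
results, and in the second we allow $n$ to depend arbitrarily on $k$. The argument
rests on elementary bounds for the moments of order $2$ and $-1$ of $|\det(wI+G)|$,
where $G$ is a standard complex Gaussian matrix. It does not use singular value
estimates, the replacement principle, the circular law or a joint eigenvalue density.
\end{abstract}

\section{Introduction}\label{sec:intro}

For $C_0,\dots,C_{k-1}\in\C^{n\times n}$, the eigenvalues of the monic matrix polynomial
\begin{equation}\label{eq:P}
P(x)=I_nx^k+\sum_{j=0}^{k-1}C_jx^j
\end{equation}
are the $kn$ roots of $\det P(x)$, counted with multiplicity. Suppose that all the
entries of the $C_j$ are independent standard complex Gaussian variables. For $k=1$ we
then have the eigenvalues of a Gaussian matrix, and for $n=1$ the roots of a random
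scalar polynomial.

Barbarino and Noferini \cite{BN1} extended the classical limit law for each of these two
cases. When $k$ is fixed and $n\to\infty$, a fraction $1/k$ of the eigenvalues, divided
by $\sqrt n$, spreads uniformly over the unit disc, and the rest collapses to the
origin. When $n$ is fixed and $k\to\infty$, the eigenvalues equidistribute on the unit
circle. Both limits hold almost surely. The proofs in \cite{BN1} apply the replacement
principle \cite{TVK} to the $kn\times kn$ companion matrix of $P$, with a different
splitting of that matrix in each regime. Between them, they call on the circular law,
the least singular value bound of Tao and Vu \cite{TV}, an extension of a tail bound of
B\"urgisser and Cucker \cite{BC}, and six further lemmata on singular values.

In this paper we derive both results from two moment computations. At a fixed point
$x$, the matrix $P(x)$ is a scalar multiple of $wI+G$, where $w\in\C$ and $G$ is a
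standard Gaussian matrix. The second moment of $|\det(wI+G)|$ is found by expanding the
determinant. The moment of order $-2$ is infinite, but once a single column is deleted,
the mean of the inverse Gram determinant is an elementary integral over $[0,1]$. The
same one-variable minimization bounds both quantities. As a result, for $|w|^2=O(n)$,
the variable $\log|\det(wI+G)|$ lies within $O(\log(2n))$ of an explicit number, with
exponential tails. What remains in each regime is the limit of an explicit deterministic
function. At no extra cost, the size may vary freely as $k\to\infty$, and polynomials of
different sizes or degrees need not be independent.

Several of the ingredients have a history. Studying the logarithmic potential through
the $n\times n$ matrix $P(x)$ is the approach of Barbarino and Noferini's sequel
\cite{BN2}, where the leading coefficient is random. Shah and Zeng \cite{SZ} use it for
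monic polynomials with entries of variance $O(1/n)$, a normalization that leads to
different limits. Both papers allow non-Gaussian entries, and both import estimates on
small singular values. The second moment of a shifted Gaussian determinant is classical.
Fyodorov and Khoruzhenko \cite{FK} relate it to the limit eigenvalue distribution, and
also study regularized inverse determinants. Han and Song \cite{HS} prove circular laws
for general variance profiles by comparing a determinant with its second moment; their
lower bound combines a fourth moment estimate, the Paley--Zygmund inequality and a
concentration inequality. Webb and Wong \cite{WW} obtain, inside the disc, moment
asymptotics far more precise than our bounds, by Riemann--Hilbert analysis. Writing an
inverse determinant as a Gaussian integral is standard in the supersymmetric method, as
in \cite{CES}. Finally, the passage from exponential moments of $\log|f|$ to the zeros
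of $f$ is an Offord-type estimate; see Sodin \cite{So}. Our contribution is to use the
deleted column to get a matching lower bound in a few lines, and to deduce both theorems
of \cite{BN1} from it. No result of the papers cited here is used in our proofs.

Section~\ref{sec:background} lists the textbook facts that we need and states a
comparison principle. Sections~\ref{sec:n} and~\ref{sec:k} apply it to the limits
$n\to\infty$ and $k\to\infty$, and Section~\ref{sec:concl} comments on the scope of the
method. Appendix~\ref{sec:app} contains the two moment bounds and the proof of the
comparison principle.

\section{Mathematical background}\label{sec:background}

\subsection{Linear algebra}

We write $\|v\|$ for the Euclidean norm, and $\mathrm{d}v$, $\mathrm{d}z$ for Lebesgue
measure. If $B\in\C^{n\times m}$, then diagonalizing $B^*B$ gives
\begin{equation}\label{eq:gram}
\frac1{\det(B^*B)}=\frac1{\pi^m}\int_{\C^m}e^{-\|Bv\|^2}\dd v,
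\end{equation}
where both sides are $+\infty$ if $B$ has rank less than $m$. If
$B\in\C^{n\times(n-1)}$, $a\in\C^n$, and $\nu$ is a unit vector orthogonal to the
columns of $B$, then the ``base times height'' formula reads
\begin{equation}\label{eq:height}
\bigl|\det\begin{bmatrix}B&a\end{bmatrix}\bigr|=\det(B^*B)^{1/2}\,|\nu^*a|.
\end{equation}
For $n=1$, the empty determinant $\det(B^*B)$ equals $1$.

\subsection{Empirical spectral distributions and their potentials}

\begin{definition}
Let $\lambda_1,\dots,\lambda_{kn}$ be the eigenvalues of \eqref{eq:P}, and let $\rho>0$.
The \textbf{empirical spectral distribution (ESD)} of $P(\rho x)$ is
\[
\mu_{P,\rho}=\frac1{kn}\sum_{i=1}^{kn}\delta_{\lambda_i/\rho}.
\]
\end{definition}

Convergence of probability measures always means weak convergence. A \emph{test
function} is a real-valued $\vf\in C_c^\infty(\C)$. For probability measures to converge
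to a probability measure, it suffices that the integrals converge for each $\vf$ in a
countable set of nonzero test functions that is uniformly dense among all test functions.

We call $h\in L^1_{\mathrm{loc}}(\C)$ a \emph{potential} of a probability measure $\mu$ if
\[
\int\vf\dd\mu=\frac1{2\pi}\int_\C h(z)\,\Delta\vf(z)\dd z
\qquad\text{for every test function }\vf.
\]
Since $\int\Delta\vf\dd z=0$, additive constants in $h$ are immaterial. By Green's
formula, $\log|z-\lambda|$ is a potential of $\delta_\lambda$. Factoring $\det P$, we
therefore get
\begin{equation}\label{eq:green}
\int\vf\dd\mu_{P,\rho}
=\frac1{2\pi kn}\int_\C\log|\det P(\rho z)|\,\Delta\vf(z)\dd z.
\end{equation}

The following function of $\tau\ge0$ appears throughout:
\begin{equation}\label{eq:V}
V(\tau):=\min_{0<u\le1}(\tau u-\log u)=
\begin{cases}\tau,&\tau\le1,\\ 1+\log\tau,&\tau\ge1.\end{cases}
\end{equation}
It is continuously differentiable, and $0\le V(\tau)\le\tau$. As in \cite{BN1}, let
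$\mathbf 1_0$ be the unit mass at the origin, and let $\mathbf 1_D$ and $\mathbf 1_U$ be
the uniform probability measures on the unit disc and on the unit circle. These three
measures have, in this order, the potentials
\begin{equation}\label{eq:potentials}
\log|z|,\qquad \tfrac12V(|z|^2),\qquad \log\max(1,|z|).
\end{equation}
Indeed, the second function is $C^1$, with Laplacian $2$ inside the disc and $0$ outside
it. The third is the average of $\log|z-\lambda|$ over $|\lambda|=1$.

\subsection{Gaussian matrix polynomials and a comparison principle}

A \emph{standard complex Gaussian} variable $g$ has density $\pi^{-1}e^{-|z|^2}$ on
$\C$, so it has mean $0$ and variance $1$. For $c\in\C$ and $r\ge0$, completing the
square gives
\begin{equation}\label{eq:square}
\E e^{-|c+\sqrt r\,g|^2}=\frac1{1+r}\,e^{-|c|^2/(1+r)}.
\end{equation}
Moreover, the density of $c+g$ is at most $1/\pi$, so
\begin{equation}\label{eq:inv}
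\E|c+g|^{-1}\le1+\frac1\pi\int_{|z|\le1}\frac{\mathrm{d}z}{|z|}=3.
\end{equation}

A \emph{standard Gaussian matrix} has independent standard complex Gaussian entries.
From now on, for $n,k\ge1$, we denote by $P_{n,k}$ the polynomial \eqref{eq:P} in which
$C_0,\dots,C_{k-1}$ are independent $n\times n$ standard Gaussian matrices. All the
$P_{n,k}$ are defined on one probability space. Nothing is assumed about their joint law
for different pairs $(n,k)$.

Fix $x\in\C$ and set
\begin{equation}\label{eq:stau}
s_k(x):=\sum_{j=0}^{k-1}|x|^{2j}\ge1,\qquad
\tau_{n,k}(x):=\frac{|x|^{2k}}{n\,s_k(x)}\le\frac{|x|^2}{n}.
\end{equation}
The entries of $\sum_{j<k}C_jx^j$ are independent centered complex Gaussian variables of
variance $s_k(x)$. Hence
\begin{equation}\label{eq:point}
P_{n,k}(x)=\sqrt{s_k(x)}\,(wI_n+G),\qquad |w|^2=n\,\tau_{n,k}(x),
\end{equation}
where $w=x^k/\sqrt{s_k(x)}$ and $G$ is a standard Gaussian matrix that depends on $x$.

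Our main tool says that, in the limit, the potential of the ESD can be replaced by the
deterministic continuous function
\begin{equation}\label{eq:h}
h_{n,k}(x):=\frac1{2k}\Bigl[\log s_k(x)+V\bigl(\tau_{n,k}(x)\bigr)\Bigr].
\end{equation}

\begin{proposition}[Comparison principle]\label{prop:comparison}
Let $(n,k)$ run through a sequence of distinct pairs of positive integers. Let
$\rho\in(0,\sqrt n\,]$ and $c\in\mathbb R$ be deterministic numbers that may depend on
$(n,k)$. Suppose that the functions $z\mapsto h_{n,k}(\rho z)-c$ converge in
$L^1_{\mathrm{loc}}(\C)$ to a potential of a probability measure $\mu$. Then the ESD of
$P_{n,k}(\rho x)$ converges almost surely to $\mu$.
\end{proposition}

The proof, in Appendix~\ref{sec:app}, is independent of Sections~\ref{sec:n}
and~\ref{sec:k}.

\section{The empirical spectral distribution in the limit $n\to\infty$}\label{sec:n}

When $|x|$ is of order $\sqrt n$, the last term of the sum $s_k(x)$ dominates the
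others. The first summand of \eqref{eq:h} then produces the atom at the origin, and the
second produces the disc. This gives the first main result of \cite{BN1}.

\begin{theorem}\label{thm:n}
Fix $k\ge1$, and let $P_{n,k}$ be the monic polynomial \eqref{eq:P} whose non-leading
coefficients have i.i.d.\ standard complex Gaussian entries. As $n\to\infty$, the ESD of
$P_{n,k}(\sqrt n\,x)$ converges almost surely to
\[
\frac{k-1}{k}\,\mathbf 1_0+\frac1k\,\mathbf 1_D .
\]
\end{theorem}

\begin{proof}
Put $q_n(z):=n^{1-k}s_k(\sqrt n\,z)=\sum_{j=0}^{k-1}n^{j-k+1}|z|^{2j}$. By
\eqref{eq:stau} and \eqref{eq:h},
\begin{equation}\label{eq:hn}
h_{n,k}(\sqrt n\,z)-\frac{k-1}{2k}\log n
=\frac1{2k}\left[\log q_n(z)+V\!\left(\frac{|z|^{2k}}{q_n(z)}\right)\right].
\end{equation}
For $z\ne0$ we have $|z|^{2k-2}\le q_n(z)\le s_k(z)$ and $q_n(z)\to|z|^{2k-2}$. In
particular, the modulus of the bracket is at most
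$(2k-2)\bigl|\log|z|\bigr|+\log s_k(z)+|z|^2$, which is locally integrable. By dominated
convergence, \eqref{eq:hn} tends in $L^1_{\mathrm{loc}}(\C)$ to
\[
\frac{k-1}{k}\log|z|+\frac1k\cdot\frac12V(|z|^2).
\]
By \eqref{eq:potentials}, this is a potential of the measure in the statement. Apply
Proposition~\ref{prop:comparison} with $\rho=\sqrt n$.
\end{proof}

\begin{remark}
The case $k=1$ is the almost sure circular law for complex Gaussian matrices. It is an
input in \cite{BN1}, whereas here it is proved together with the other cases.
\end{remark}

\section{The empirical spectral distribution in the limit $k\to\infty$}\label{sec:k}

When $x$ stays bounded and the degree grows, only the first summand of \eqref{eq:h}
survives, and it does not involve $n$. The second main result of \cite{BN1} is the case
of constant $n(k)$ in the next statement.

\begin{theorem}\label{thm:k}
Let $n=n(k)$ be any sequence of positive integers, and let $P_{n,k}$ be the monic
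polynomial \eqref{eq:P} whose non-leading coefficients have i.i.d.\ standard complex
Gaussian entries. As $k\to\infty$, the ESD of $P_{n,k}(x)$ converges almost surely to
$\mathbf 1_U$.
\end{theorem}

\begin{proof}
Write $m:=\max(1,|z|)$. Then $m^{2k-2}\le s_k(z)\le k\,m^{2k}$ and
$0\le V(\tau_{n,k}(z))\le|z|^2$. Therefore, whatever the value of $n$,
\[
-\frac{\log m}{k}\le h_{n,k}(z)-\log m\le\frac{\log k+|z|^2}{2k}.
\]
Thus $h_{n,k}$ converges locally uniformly to $\log\max(1,|z|)$, which is a potential of
$\mathbf 1_U$ by \eqref{eq:potentials}. Apply Proposition~\ref{prop:comparison} with
$\rho=1$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The two limit laws for Gaussian monic complex matrix polynomials correspond to two
limits of the single function \eqref{eq:h}. The main task in \cite{BN1} is to show that
a determinant is rarely too small, and this is done there by controlling singular
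values. Here it is done by the identity \eqref{eq:exact} below.

That identity, like \eqref{eq:point}, depends on the entries being complex Gaussian, and
we make no claim about other distributions. It would be interesting to know whether a
comparably short negative moment bound holds for entries with a bounded density.

\appendix
\section{Appendix: Technical results}\label{sec:app}

\subsection{Two moments of a shifted Gaussian determinant}

\begin{lemma}\label{lem:moments}
Let $A=wI_n+G$, where $w\in\C$ and $G$ is an $n\times n$ standard Gaussian matrix. Set
$\tau:=|w|^2/n$ and $K:=n!\,e^{nV(\tau)}$. Then
\[
\E|\det A|^2\le K,\qquad \E|\det A|^{-1}\le 3ne^{\tau}K^{-1/2}.
\]
\end{lemma}

\begin{proof}
\emph{The positive moment.} Expanding the determinant,
\[
\det A=\sum_{S\subseteq\{1,\dots,n\}}\ \sum_{\sigma\in\mathrm{Sym}(S)}
\operatorname{sgn}(\sigma)\,w^{n-|S|}\prod_{i\in S}G_{i\sigma(i)} .
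\]
Distinct pairs $(S,\sigma)$ use distinct sets of entries of $G$, so the products are
orthonormal in $L^2(\Prob)$. There are $n!/j!$ pairs with $|S|=n-j$. Hence, for every
$u\in(0,1]$,
\[
\E|\det A|^2=n!\sum_{j=0}^n\frac{(n\tau)^j}{j!}
\le n!\,u^{-n}\sum_{j=0}^n\frac{(n\tau u)^j}{j!}
\le n!\,e^{n(\tau u-\log u)}.
\]
Minimizing over $u$ gives the first bound, by \eqref{eq:V}.

\emph{The negative moment.} Write $A=\begin{bmatrix}B&a\end{bmatrix}$, where $a$ is the
last column. We claim that
\begin{equation}\label{eq:claim}
\E\frac1{\det(B^*B)}\le\frac{n^2e^{2\tau}}{K}.
\end{equation}
For $n=1$ this says $e^{V(\tau)}\le e^{2\tau}$, which is true. Let $n\ge2$. Fix
$v\in\C^{n-1}$, put $r=\|v\|^2$, and let $\hat v\in\C^n$ be $v$ with a zero appended.
Then $Bv=w\hat v+G\hat v$, and the $n$ coordinates of $G\hat v$ are independent copies
of $\sqrt r\,g$. Applying \eqref{eq:square} to each coordinate,
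\[
\E e^{-\|Bv\|^2}=(1+r)^{-n}\exp\Bigl(-\frac{n\tau r}{1+r}\Bigr).
\]
We integrate this over $v$, using \eqref{eq:gram} and Tonelli's theorem. In polar
coordinates, $\pi^{-(n-1)}\,\mathrm{d}v$ becomes $r^{n-2}\,\mathrm{d}r/(n-2)!$. The
substitution $u=r/(1+r)$, $\mathrm{d}u=(1+r)^{-2}\,\mathrm{d}r$ then gives
\begin{equation}\label{eq:exact}
\E\frac1{\det(B^*B)}
=\frac1{(n-2)!}\int_0^\infty\frac{r^{n-2}}{(1+r)^n}\,e^{-n\tau r/(1+r)}\dd r
=\frac1{(n-2)!}\int_0^1u^{n-2}e^{-n\tau u}\dd u .
\end{equation}
By \eqref{eq:V}, the last integrand is at most
$(ue^{-\tau u})^{n-2}\le e^{-(n-2)V(\tau)}$. So \eqref{eq:exact} is at most
$n(n-1)e^{2V(\tau)}/K$, and \eqref{eq:claim} follows from $V(\tau)\le\tau$. In
particular, $\det(B^*B)>0$ almost surely.

Now condition on $B$, and choose a unit vector $\nu$ orthogonal to its columns. Since
$a$ is independent of $B$, the variable $\nu^*a$ is a constant plus a standard complex
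Gaussian. By \eqref{eq:height} and \eqref{eq:inv}, followed by the Cauchy--Schwarz
inequality and \eqref{eq:claim},
\[
\E|\det A|^{-1}\le3\,\E\det(B^*B)^{-1/2}\le3ne^{\tau}K^{-1/2}. \qedhere
\]
\end{proof}

\subsection{Proof of the comparison principle}

\begin{proof}[Proof of Proposition~\ref{prop:comparison}]
For $x\in\C$, define
\[
X(x):=\log|\det P_{n,k}(x)|-kn\,h_{n,k}(x)-\tfrac12\log n! .
\]
By \eqref{eq:point} and \eqref{eq:h}, we have $e^{X(x)}=K^{-1/2}|\det A|$, with $A$ and
$K$ as in Lemma~\ref{lem:moments} and $\tau=\tau_{n,k}(x)\le|x|^2/n$. The lemma gives
$\E e^{X(x)}\le(\E e^{2X(x)})^{1/2}\le1$ and $\E e^{-X(x)}\le3ne^{\tau}$. Adding these,
\begin{equation}\label{eq:expmoment}
\E e^{|X(x)|}\le4n\,e^{|x|^2/n}.
\end{equation}

Fix a nonzero test function $\vf$, supported in $\{|z|\le R\}$, and let
$L:=\frac1{2\pi}\int|\Delta\vf|\dd z>0$. By \eqref{eq:green}, and because
$\int\Delta\vf\dd z=0$,
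\[
Y_{n,k}:=\int\vf\dd\mu_{P_{n,k},\rho}
-\frac1{2\pi}\int_\C\bigl(h_{n,k}(\rho z)-c\bigr)\Delta\vf(z)\dd z
=\frac1{2\pi kn}\int_\C X(\rho z)\,\Delta\vf(z)\dd z .
\]
Apply Jensen's inequality with the probability measure
$|\Delta\vf(z)|\,\mathrm{d}z/(2\pi L)$. Together with Tonelli's theorem,
\eqref{eq:expmoment} and $\rho^2\le n$, it gives
\[
\E e^{kn|Y_{n,k}|/L}
\le\int_\C\E e^{|X(\rho z)|}\,\frac{|\Delta\vf(z)|}{2\pi L}\dd z\le4n\,e^{R^2}.
\]
By Markov's inequality, for every $\ve>0$,
\[
\Prob\bigl(|Y_{n,k}|\ge\ve\bigr)\le4e^{R^2}\,n\,e^{-\ve kn/L}.
\]
Since $kn\ge k+n-1$, the right-hand side is summable over all pairs $(n,k)$. The pairs
in our sequence are distinct, so the first Borel--Cantelli lemma shows that
$Y_{n,k}\to0$ almost surely.

By hypothesis, the deterministic term subtracted in the definition of $Y_{n,k}$ tends to
$\int\vf\dd\mu$. Hence $\int\vf\dd\mu_{P_{n,k},\rho}\to\int\vf\dd\mu$ almost surely.
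Letting $\vf$ range over a countable dense set of test functions completes the proof.
\end{proof}

\end{document}
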